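# A Short Proof of the Path Theorem for a Continuous Deformation Algorithm on a Polytope

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The continuous deformation algorithm of Dai and Yamamoto seeks a stationary point on a full-dimensional polytope $K\subset R^n$, starting from an interior point, by following the zeros of a piecewise linear function. Their main theorem states that if zero is a regular value of this function, then the zeros connected to the start form an unbounded path, which yields an approximate stationary point on every positive level. We give a short self-contained proof. The key observation is that one explicit map, affine on each cell, carries the domain of the function one-to-one onto a half-space of $R^{n+1}$. The manifold structure and the boundary are then obtained by counting half-balls, and the classical path-following argument finishes the proof. The theory of primal-dual pairs of subdivided manifolds is not used, and $K$ need not be simple.

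## 1. Introduction

Given a polytope $K\subset R^n$ and a continuous function $f:K\to R^n$, a point $x\in K$ is called a stationary point of $f$ if

$$(u-x)\cdot f(x)\le 0\quad\text{for all } u\in K. \tag{1.1}$$

Talman and Yamamoto [14] approximate such a point by a variable dimension algorithm on a fixed triangulation of $K$. Homotopy algorithms, which go back to Eaves [5], refine the triangulation along an additional coordinate. Doup and Talman [4] joined the two kinds of method on a product of simplices, and Dai and Yamamoto [2] did so on a simple polytope. (See also their later article [3]. Our comparisons are with [2] only.)

The main result of [2], Theorem 3.1.3, says that under a regularity assumption the algorithm follows an unbounded path. Most of the work lies in showing that the underlying cells form a subdivided manifold and in finding its boundary. For this purpose a dual operator is defined on seven classes of cells. A manifold criterion of Dai, van der Laan, Talman and Yamamoto [1] is verified case by case, a second criterion gives the boundary, and both conclusions are transferred to a refinement. The structure theorem of Eaves [6] for piecewise linear equations is then applied.

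In this paper we replace the analysis of the cells by the single map

$$h(x,t,y)=(x+y,\ t+\rho(x)), \tag{1.2}$$

where $t$ is the level, $y$ is the dual variable, and $\rho$ is the gauge of $K$ about the starting point. It turns the cells into a tiling of a half-space. In such a tiling a wall has a cell on each side unless it lies in the bounding hyperplane, and this is the property that path following needs. We take for granted only linear programming duality, the nearest point projection, and elementary facts on faces of polyhedra.

Several ingredients are due to others. The coordinate $x+y$ is Minty's parametrization [12]. For a fixed polyhedron it gives the tiling of $R^n$ that Robinson [13] calls the normal manifold. Van der Laan and Talman [10] interpreted a variable dimension algorithm as a homotopy method by adding an artificial level, and Kojima and Yamamoto [9] gave a unified description of restart algorithms. It is also known that variable dimension paths can be described by stationary points on an expanding set, or by retractions onto it; see [14, 15]. The last part of our proof is the argument of Lemke and Howson [11] in the piecewise linear form of [6, 7], which we write out in full. What we add is the height $t+\rho(x)$. It places the variable dimension phase and the deformation phase in one half-space, so that the transitions between them need no separate treatment.

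Section 2 fixes the notation and recalls the system of [2]. Section 3 contains the proof.

## 2. Preliminaries

This section describes the polytope, the cells and the function to which the theorem refers.

Let $K$ be an $n$-dimensional polytope in $R^n$, $n\ge1$. As in [2], the starting point $v$ is an interior point of $K$. We take $v$ as the origin and write

$$K=\{x\mid a^i\cdot x\le 1,\ i=1,\dots,m\},\qquad \rho(x)=\max_i a^i\cdot x .$$

Then $\rho(x)>0$ for $x\ne v$, and $rK=\{x\mid\rho(x)\le r\}$ for every number $r\ge0$. Faces are understood to be nonempty. For a proper face $F$ of $K$, the convex hull of $v$ and $F$ is written $vF$. On $vF$ we have $\rho(x)=a^i\cdot x$ for any constraint $i$ binding on $F$. Hence the dilates of $F$ are

$$rF=\{x\in vF\mid \rho(x)=r\},\qquad 0\le r\le1. \tag{2.1}$$

The normal cone $F^*$ of a face $F$ is generated by the vectors $a^i$ of the constraints binding on $F$. It has dimension $n-\dim F$, and $K^*=\{0\}$. Let $F(y)$ be the face of $K$ on which $u\mapsto y\cdot u$ is maximal. Linear programming duality gives

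$$y\in F^*\iff F\subseteq F(y). \tag{2.2}$$

Two normal cones $E^*$ and $F^*$ meet in a face of each. Indeed, take $u\in F$ and $e$ in the relative interior of $E$. By (2.2), the linear function $y\mapsto y\cdot(u-e)$ is nonnegative on $F^*$ and vanishes there exactly on $E^*\cap F^*$.

Let $\pi_r(z)$ be the point of $rK$ nearest to $z$. For $x\in rK$, the usual characterization of the projection reads

$$x=\pi_r(x+y)\iff x\text{ maximizes } u\mapsto y\cdot u\text{ on } rK. \tag{2.3}$$

Let $T$ be a locally finite triangulation of $K\times[0,\infty)$, regarded as a collection of $(n+1)$-simplices, with $(v,0)$ as a vertex. For a convex set $X$, let $T|X$ consist of those faces of simplices of $T$ which lie in $X$ and have the dimension of $X$. As in [2], we require $T|X$ to triangulate $X$ whenever $X$ is $vF\times[0,\infty)$, $F\times[0,\infty)$ or $vF\times\{0\}$ for a proper face $F$.

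**DEFINITION 2.1.** The collection $\mathcal M$ consists of the following $(n+1)$-dimensional polyhedra, called cells, where $F$ runs over the proper faces of $K$:

$$\begin{aligned}
&\sigma\times\{0\} &&\text{for }\sigma\in T,\\
&\sigma\times F^* &&\text{for }\sigma\in T|(vF\times\{0\})\ \text{ or }\ \sigma\in T|(F\times[0,\infty)).
\end{aligned}$$

Their union is $|\mathcal M|$, and its points are written $(x,t,y)$. The boundary $|\partial\mathcal M|$ is the union of the polyhedra that are a facet of exactly one cell.

Each simplex of $T$ lies in $vF\times[0,\infty)$ for some facet $F$ of $K$, so this is the collection $\mathcal M$ of [2]. Three properties follow at once from the construction.

- **(a)** Two distinct cells are disjoint or meet in a proper face of each. This holds because the simplices meet in common faces, as do the normal cones, and all cells have the same dimension.
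- **(b)** For every $c$, only finitely many cells contain a point with $t\le c$. This holds because $K\times[0,c]$ is compact and $K$ has finitely many faces.
- **(c)** The map $h$ of (1.2) is affine on each cell, because $\rho$ is linear on each $vF$.

Let $\Phi:K\times[0,\infty)\to R^n$ be affine on each simplex of $T$ and equal to $f(x)$ at each vertex $(x,t)$. The algorithm follows the zeros of

$$g:|\mathcal M|\to R^n,\qquad g(x,t,y)=\Phi(x,t)-y.$$

**DEFINITION 2.2.** Zero is a regular value of $g$ if $\dim g(X)=n$ whenever $X$ is a cell, or a face of a cell, that contains a zero of $g$.

## 3. The Path of the Continuous Deformation Algorithm

We first lay the cells out in a half-space, and then follow the zeros of $g$ through them.

### 3.1. A Tiling of the Half-Space

**LEMMA 3.1.1.** The map $h(x,t,y)=(x+y,\ t+\rho(x))$ is a bijection from $|\mathcal M|$ onto $H=R^n\times[0,\infty)$.

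*Proof.* Let $x\in K$, $t\ge0$ and $y\in R^n$. Put $r=\min\{1,\ t+\rho(x)\}$, so that $x\in rK$. We claim that

$$(x,t,y)\in|\mathcal M|\iff x=\pi_r(x+y). \tag{3.1.1}$$

For $y=0$ both sides hold. For $y\neq0$ the face $F=F(y)$ is proper, and by (2.2) it contains every face whose normal cone contains $y$. Thus the left side means

$$(x,t)\in(vF\times\{0\})\cup(F\times[0,\infty)).$$

In other words, $x\in vF$, and $t=0$ or $\rho(x)=1$. The condition "$t=0$ or $\rho(x)=1$" is the same as $\rho(x)=r$. By (2.1), the left side therefore means $x\in rF$. Since $rF$ is the set of maximizers of $u\mapsto y\cdot u$ on $rK$, the claim follows from (2.3).

By (3.1.1), the only possible preimage of $(z,s)\in H$ is

$$x=\pi_{\min\{1,s\}}(z),\qquad t=s-\rho(x),\qquad y=z-x. \tag{3.1.2}$$

These formulas give $\rho(x)\le\min\{1,s\}$, hence $x\in K$ and $t\ge0$. So the point (3.1.2) lies in $|\mathcal M|$ by (3.1.1), and $h$ maps it to $(z,s)$. □

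The height $t+\rho(x)$ vanishes only for $(x,t)=(v,0)$. The bounding hyperplane of $H$ thus corresponds to the set

$$A=\{v\}\times\{0\}\times R^n .$$

**LEMMA 3.1.2.** Let $D$ be a facet of a cell, and let $p$ be a relative interior point of $D$. The cells containing $p$ are those having $D$ as a facet. There is exactly one such cell if $D\subseteq A$, and there are exactly two otherwise. Moreover, $|\partial\mathcal M|=A$.

*Proof.* The first assertion follows from (a). By (a), (c) and Lemma 3.1.1, $h$ maps the cells by affine isomorphisms onto full-dimensional polyhedra in $R^{n+1}$, which have disjoint interiors and union $H$. Since $t+\rho(x)\ge t$, property (b) shows that a bounded set meets only finitely many of these polyhedra.

Take a sufficiently small ball $B$ centered at $h(p)$. For a cell $C$, the set $B\cap h(C)$ is a half-ball if $p\in C$ and is empty otherwise. These half-balls have disjoint interiors and fill $B\cap H$, which is a half-ball if $p\in A$ and is all of $B$ otherwise. By volume, their number is one in the first case and two in the second. The height is affine and nonnegative on $D$, so $p\in A$ if and only if $D\subseteq A$.

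This proves the count and the inclusion $|\partial\mathcal M|\subseteq A$. Conversely, by (2.2), $A$ is the union of the sets $\{v\}\times\{0\}\times F^*$ over the vertices $F$ of $K$. Each of them is a facet of the cell $\sigma\times F^*$, where $\sigma$ is the segment of $T|(vF\times\{0\})$ ending at $(v,0)$. By the count, each lies in $|\partial\mathcal M|$. □

Together with (a) and (b), this shows that $\mathcal M$ is a subdivided $(n+1)$-manifold in the sense of [2, 6].

### 3.2. The Path Theorem

**THEOREM 3.2.1** (Dai and Yamamoto [2, Theorem 3.1.3])**.** Let $K$, $v$, $T$ and $g$ be as in Section 2. The point $p^0=(v,0,f(v))$ belongs to $g^{-1}(0)\cap|\partial\mathcal M|$. If zero is a regular value of $g$, then the connected component $S$ of $p^0$ in $g^{-1}(0)$ has the following properties.

(i) $S$ is a piecewise linear path, homeomorphic to $[0,\infty)$, which starts at $p^0$ and along which $t\to\infty$. In particular, it is unbounded.

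(ii) For every $t>0$, $S$ contains a point $(x,t,\Phi(x,t))$. For every such point, $x$ is a stationary point of $\Phi(\cdot,t)$.

*Proof.* Since $\Phi(v,0)=f(v)$, the point $p^0$ is the unique zero of $g$ in $A=|\partial\mathcal M|$. Assume now that zero is a regular value.

Let $C$ be a cell containing a zero. Since $\dim g(C)=n$, the affine extension of $g|_C$ vanishes exactly on a line $\ell$ in the affine hull of $C$. The set $\ell\cap C$ is compact, because on it $(x,t)$ lies in a simplex and $y=\Phi(x,t)$. By regularity, $\ell$ misses all faces of $C$ of dimension less than $n$. Also by regularity, $g$ is one-to-one on each facet that $\ell$ meets, so $\ell$ crosses that facet transversally. Hence $\ell\cap C$ is a segment of positive length. Its two ends are relative interior points of facets, and its other points are relative interior points of $C$.

Call these segments *edges* and their ends *nodes*. By (a), distinct edges can meet only at a common end. A node is an end of exactly one edge in each cell containing it. By Lemma 3.1.2, the node $p^0$ lies on one edge and every other node lies on two.

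Walk along the edges from $p^0$, leaving each later node by the edge not used to reach it. The walk never stops. It never returns to a node, because the first node revisited would have a third edge, or a second one if it were $p^0$. Its edges therefore lie in infinitely many distinct cells, and $t\to\infty$ by (b). Consequently the walk traces a closed set homeomorphic to $[0,\infty)$. The remaining edges are disjoint from this set, and their union is closed by (b). So the set traced is $S$, which proves (i).

Along $S$ the coordinate $t$ is continuous, starts at $0$ and tends to infinity, so it takes every positive value. Let $(x,t,y)\in S$ with $t>0$. By Definition 2.1, $x\in F$ and $\Phi(x,t)=y\in F^*$ for some face $F$, possibly $K$ itself. By (2.2),

$$(u-x)\cdot\Phi(x,t)\le0\quad\text{for all }u\in K. \tag{3.2.1}$$

This proves (ii). □

The proof does not use the assumptions of [2] that $K$ is simple and that its constraints are nonredundant. We have also omitted the hypothesis that $v$ is not stationary. The first assertion does not need it, and regularity implies it, since otherwise $(v,0,0)$ would be both a zero of $g$ and a vertex of a cell.

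As in [2], the mesh of $T$ matters only in passing from $\Phi$ to $f$.

**COROLLARY 3.2.2.** Suppose that zero is a regular value of $g$, and that the supremum of the diameters of the simplices of $T$ meeting $K\times[t,\infty)$ tends to zero as $t\to\infty$. If $(x^k,t_k,y^k)\in S$ and $t_k\to\infty$, then every cluster point of $(x^k)$ is a stationary point of $f$.

*Proof.* The vector $\Phi(x^k,t_k)$ is a convex combination of the values $f(w)$ at the vertices $(w,\tau)$ of a simplex containing $(x^k,t_k)$. Uniform continuity of $f$ gives $\Phi(x^k,t_k)-f(x^k)\to0$. Taking the limit in (3.2.1) along a convergent subsequence yields (1.1). □

The path $S$ is the one defined in [2], so the pivoting steps given there, under the assumptions made there, are unchanged. The primal-dual formalism of [1, 8] remains a way to describe those steps, but it is not needed to prove the theorem.
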